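# A Short Proof of Asymptotic Optimality for Opportunistic Scheduling over Time Varying Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the dual subgradient scheduler of Lin and Cruz for a wireless network with finitely many channel states, compact sets of allocations, and step sizes $\epsilon_k\sim a/k$. Their main theorem says that the time averaged allocation is asymptotically feasible and optimal in two cases: the states are i.i.d. and a dual solution exists, or the state process is stationary and mixing and the dual solution is unique. We give a short proof that uses neither stochastic approximation theory nor strong duality. In the mixing case the proof is deterministic, and it needs only the convergence of the empirical state frequencies. One summation by parts bounds the distance from the dual solution by an average of its own past values, less a margin. This gives both boundedness and convergence of the multipliers. The same identity, applied at an arbitrary multiplier, gives feasibility and optimality together. A brief supplement weakens uniqueness to boundedness of the nonempty set of dual solutions.

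## 1 Introduction

A scheduler for a wireless network has to meet average service guarantees at low average cost, although it sees only the current state of the channels. Lin and Cruz [7] attach a price to each guarantee. In every slot their scheduler selects the allocation that is cheapest at the current prices, and then corrects the prices by a step of order $1/k$. Their main result (Theorems 2 and 3 of [7], together with its Remark 1) is that the long-term average allocation is feasible and optimal with probability one.

The hard step is the convergence of the prices. In [7] it is imported from Ermoliev [3] for i.i.d. channels, and from stochastic approximation theory, notably Kushner and Yin [4], for mixing channels. Feasibility then comes from a coordinatewise study of the reflection terms of the projection, and optimality from a separate argument that relies on strong duality. For deterministic convex programs, Larsson et al. [5] had earlier recovered primal solutions by averaging in this way. Ribeiro [10] treats wireless problems with a constant step size, where the guarantee on the cost is near-optimality.

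Several studies deal with dependent noise. The ODE method [4] and its nonsmooth version [9] pass to a limiting dynamical system, and need bounded iterates to do so. Liu et al. [8] obtain boundedness from a law of large numbers by rescaling and the Arzelà–Ascoli theorem. However, they assume a Lipschitz update, whereas scheduling decisions jump as the prices vary. Duchi et al. [2] allow subgradients, but work with a compact domain and mixing times. The closest argument to ours is that of Laruelle and Pagès [6], who combine summation by parts with a square-root Lyapunov function. We use both devices. Their proof builds a corrected supermartingale and requires a rate in the law of large numbers, which mixing alone does not supply. The idea that the plain law of large numbers is the right noise condition for steps $1/k$ is also old; see Clark [1].

Our simplification is to divide the one-step inequality by the step size and average it over all past slots. The Lyapunov function is then bounded by an average of its own earlier values, and taking a maximum and a limit superior finishes the dual analysis. No limiting dynamics, stability theorem or mixing rate appears. For the primal conclusions we test the same inequality against an arbitrary multiplier, as is customary in regret analysis [12]. This removes the reflection terms, complementary slackness and strong duality. For i.i.d. channels the convergence of the prices has a short classical proof [3, 11], which we write out and do not claim as new.

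The whole proof of the main theorem is in Section 4.1. Its only probabilistic inputs are the ergodic theorem and, in the i.i.d. case, the almost sure convergence of nonnegative supermartingales to finite limits. The later sections treat convex costs, routing, and the exact form of the mixing condition.

## 2 Notations and System Model

In slot $k=1,2,\dots$ the channel is in a state $\omega(k)$ from a finite set $\mathcal S$. The scheduler selects a vector of powers and rates from a nonempty compact set $\mathcal D(\omega(k))$, which need not be convex. The power and SINR constraints of [7], with a continuous rate function, define such sets.

Let $s$ be a probability distribution on $\mathcal S$. We denote time averages by $\langle x_k\rangle_t=\frac1t\sum_{k=1}^t x_k$. A state sequence *has frequencies $s$* if

$$\langle \mathbf 1\{\omega(k)=\omega\}\rangle_t\to s(\omega)\qquad\text{for all }\omega\in\mathcal S. \tag{1}$$

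By Birkhoff's ergodic theorem, these averages converge with probability one for every stationary process. If the process is ergodic, in particular if it is i.i.d. or mixing, the limit is its stationary distribution.

For any function $\varphi(\omega,\beta)$ we write $\varphi(\beta)=\sum_\omega s(\omega)\varphi(\omega,\beta)$. The Euclidean norm is $|\cdot|$.

## 3 Achievable Set and Dual Problem

The mean allocations of randomized state-dependent policies form the compact convex set $\tilde{\mathcal D}=\sum_\omega s(\omega)\operatorname{conv}\mathcal D(\omega)$. To treat inequality and equality constraints together, we let the multipliers range over a closed convex cone $\Lambda\subseteq\mathbb R^m$. The primal problem is

$$\begin{aligned}\text{minimize}\quad&\alpha\cdot v\\ \text{subject to}\quad&\lambda\cdot(Av-b)\le0\ \text{ for all }\lambda\in\Lambda,\qquad v\in\tilde{\mathcal D},\end{aligned}\tag{2}$$

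and its value is $f^*$. The choice $\Lambda=\mathbb R^m_+$ gives the constraint $Av\le b$ of [7], and $\Lambda=\mathbb R^m$ gives $Av=b$.

Put $L(v,\beta)=\alpha\cdot v+\beta\cdot(Av-b)$ and $q(\omega,\beta)=\min_{V\in\mathcal D(\omega)}L(V,\beta)$. Let $M$ bound $|AV-b|$ on all the sets $\mathcal D(\omega)$. Each $q(\omega,\cdot)$ is a minimum of affine functions with slopes of norm at most $M$, so it is concave and $M$-Lipschitz. Since $L$ is affine in $v$,

$$q(\beta)=\min_{v\in\tilde{\mathcal D}}L(v,\beta)\le f^*\qquad(\beta\in\Lambda). \tag{3}$$

We write $q^*=\sup_\Lambda q$, and $\mathcal B=\{\beta\in\Lambda:q(\beta)=q^*\}$ for the set of dual solutions.

## 4 Asymptotic Analysis of the Scheduler

### 4.1 The Linear Problem

**Algorithm 1.** *(Lin and Cruz [7]) Fix deterministic step sizes $\epsilon_k>0$ with $k\epsilon_k\to a\in(0,\infty)$. Start from $\beta^1=0$, and in slot $k$ set*

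$$V^k\in\arg\min_{V\in\mathcal D(\omega(k))}L(V,\beta^k),\qquad \beta^{k+1}=\Pi_\Lambda\big[\beta^k+\epsilon_k(AV^k-b)\big], \tag{4}$$

*where $\Pi_\Lambda$ is the nearest point projection onto $\Lambda$.*

We work under either of the following assumptions.

**(M)** The state sequence satisfies (1), and $\mathcal B$ is a single point. Ties in (4) may be broken arbitrarily.

**(I)** The states are i.i.d. with law $s$, and $\mathcal B$ is nonempty. Ties are broken without knowledge of future states, so that $\omega(k)$ is independent of $\beta^1,\dots,\beta^k$.

**Remark 1.** *Assumption (M) concerns a single sample path. It holds with probability one for a stationary mixing channel with a unique dual solution. The mixing formula displayed in [7] involves only the subgradients, and we examine that literal form in Section 6.*

The projection is nonexpansive, so $|\beta^{k+1}-\beta^k|\le M\epsilon_k$. For the same reason, expanding $|\beta^k+\epsilon_k(AV^k-b)-\lambda|^2$ gives, for every $\lambda\in\Lambda$,

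$$|\beta^{k+1}-\lambda|^2-|\beta^k-\lambda|^2\le2\epsilon_k\big[q(\omega(k),\beta^k)-L(V^k,\lambda)\big]+M^2\epsilon_k^2. \tag{5}$$

We shall divide such inequalities by $\epsilon_k$ and average them. The next lemma evaluates the two sides. Call a real sequence *slow* if $y_{k+1}-y_k=O(1/k)$.

**Lemma 1.** *(Summation by Parts) Every slow sequence satisfies*

$$\Big\langle\frac{y_{k+1}-y_k}{\epsilon_k}\Big\rangle_t=\frac{y_{t+1}-\langle y_k\rangle_t}{a}+o(1). \tag{6}$$

*If (1) holds, and each $\varphi(\omega,\cdot)$ is Lipschitz and is bounded along $\{\beta^k\}$, then*

$$\langle\varphi(\omega(k),\beta^k)\rangle_t=\langle\varphi(\beta^k)\rangle_t+o(1). \tag{7}$$

*Proof.* For any sequence $x_k$ with partial sums $X_k=x_1+\dots+x_k$,

$$\langle X_k(y_{k+1}-y_k)\rangle_t=\frac{X_t}{t}\,y_{t+1}-\langle x_ky_k\rangle_t .$$

Taking $x_k=1$ gives (6), because $(1/\epsilon_k-k/a)(y_{k+1}-y_k)\to0$.

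Next take $x_k=\mathbf 1\{\omega(k)=\omega\}-s(\omega)$ and the bounded slow sequence $y_k=\varphi(\omega,\beta^k)$. By (1) we have $X_k=o(k)$, so both terms containing $X$ tend to zero. Hence $\langle x_ky_k\rangle_t\to0$, and summing over $\omega$ gives (7). □

**Lemma 2.** *(Dual Convergence) Under (M), and with probability one under (I), $\beta^k$ converges to a point of $\mathcal B$.*

*Proof.* Fix $\beta^*\in\mathcal B$ and define

$$\rho(\beta)=\sqrt{1+|\beta-\beta^*|^2},\qquad h(\omega,\beta)=\frac{q(\omega,\beta)-q(\omega,\beta^*)}{\rho(\beta)},\qquad\rho_k=\rho(\beta^k).$$

The function $\rho\ge1$ is 1-Lipschitz, so $\rho_k$ is slow. The numerator of $h$ is $M$-Lipschitz and at most $M\rho$ in absolute value. Thus $h(\omega,\cdot)$ is bounded by $M$ and is $2M$-Lipschitz. Its mean $h(\beta)=(q(\beta)-q^*)/\rho(\beta)$ is nonpositive on $\Lambda$.

Apply (5) with $\lambda=\beta^*$. Since $L(V^k,\beta^*)\ge q(\omega(k),\beta^*)$ and $\rho_{k+1}-\rho_k\le(\rho_{k+1}^2-\rho_k^2)/(2\rho_k)$, we get

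$$\rho_{k+1}-\rho_k\le\epsilon_kh(\omega(k),\beta^k)+\tfrac12M^2\epsilon_k^2. \tag{8}$$

*Case (M).* Divide (8) by $\epsilon_k$, average, and use Lemma 1:

$$\rho_{t+1}\le\langle\rho_k+a\,h(\beta^k)\rangle_t+o(1). \tag{9}$$

Fix $\delta>0$ and put $r=\sqrt{1+\delta^2}$. By uniqueness and compactness, there is $c>0$ such that $q\le q^*-c$ at all points of $\Lambda$ at distance $\delta$ from $\beta^*$. If $\beta\in\Lambda$ is at distance $d\ge\delta$, concavity gives $q(\beta)\le q^*-cd/\delta$. As $d/\sqrt{1+d^2}\ge\delta/r$, it follows that $h(\beta)\le-c/r$. At smaller distances, $\rho+ah\le r$. With $\eta=ac/r$, inequality (9) therefore yields

$$\rho_{t+1}\le\big\langle\max(r,\ \rho_k-\eta)\big\rangle_t+o(1). \tag{10}$$

Once the error term stays below $\eta$, we have $\rho_{t+1}\le\max(r+\eta,\rho_1,\dots,\rho_t)$. Hence $R=\limsup\rho_k$ is finite. Taking the limit superior in (10) gives $R\le\max(r,R-\eta)$, so $R\le r$. Since $\delta$ was arbitrary, $\beta^k\to\beta^*$.

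*Case (I).* By (8) and independence,

$$\rho_k+\sum_{j<k}\epsilon_j|h(\beta^j)|+\tfrac12M^2\sum_{j\ge k}\epsilon_j^2$$

is a nonnegative supermartingale, so it converges. Thus, with probability one, $\sum_k\epsilon_k|h(\beta^k)|<\infty$ and $|\beta^k-\beta^*|$ converges, simultaneously for all $\beta^*$ in a countable dense subset of $\mathcal B$. The iterates are then bounded, and since $\sum\epsilon_k=\infty$, a subsequence tends to some $\beta^\infty\in\mathcal B$. For each $\beta^*$ in the dense subset, $\lim|\beta^k-\beta^*|=|\beta^\infty-\beta^*|$. Letting $\beta^*$ approach $\beta^\infty$ shows that $\beta^k\to\beta^\infty$. □

We now turn to the average allocation $\bar V_t=\langle V^k\rangle_t$. Fix a sample path on which (1) and the conclusion of Lemma 2 hold, and take any $\lambda\in\Lambda$. The sequence $y_k=|\beta^k-\lambda|^2$ is slow and convergent, so the right side of (6) tends to zero. By (7), $\langle q(\omega(k),\beta^k)\rangle_t\to q^*$. Dividing (5) by $2\epsilon_k$ and averaging, we obtain

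$$\limsup_{t\to\infty}\ \langle L(V^k,\lambda)\rangle_t\le q^*\qquad\text{for all }\lambda\in\Lambda. \tag{11}$$

Every limit point $v$ of the bounded sequence $\bar V_t$ therefore satisfies

$$\alpha\cdot v+\lambda\cdot(Av-b)\le q^*\qquad\text{for all }\lambda\in\Lambda. \tag{12}$$

Replacing $\lambda$ by large multiples of itself forces $\lambda\cdot(Av-b)\le0$. Moreover, grouping the slots by state shows that $\bar V_t\in\sum_\omega\langle\mathbf 1\{\omega(k)=\omega\}\rangle_t\operatorname{conv}\mathcal D(\omega)$. Hence $v\in\tilde{\mathcal D}$, by (1) and compactness. This proves the first half of the main theorem.

**Theorem 1.** *(Feasibility) Under (M), and with probability one under (I), every limit point of the averages $\bar V_t$ produced by Algorithm 1 is feasible for (2).*

Now put $\lambda=0$ in (12). Feasibility and (3) give $f^*\le\alpha\cdot v\le q^*\le f^*$ for every limit point $v$. This proves the second half.

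**Theorem 2.** *(Optimality) Under (M), and with probability one under (I), every limit point of $\bar V_t$ solves (2), and*

$$\lim_{t\to\infty}\alpha\cdot\bar V_t=f^*=q^*.$$

For $\Lambda=\mathbb R^m_+$ these statements contain Theorems 2 and 3 of [7], which assume in addition that $\bar V_t$ has a limit. If (2) has only one solution, Theorem 2 shows that $\bar V_t$ converges to it.

### 4.2 The Convex Problem

Consider minimizing $f(v)$ over $v\in\tilde{\mathcal D}$ subject to $g(v)\le0$, and suppose that the value $f^*$ is finite. Here $g$ is convex and continuous, and $f$ is convex and lower semicontinuous with values in $(-\infty,\infty]$. This includes the logarithmic cost of proportional fairness.

Following [7], take a compact box containing $\tilde{\mathcal D}$, and let $\mathcal Y$ be the part of the box where $g\le0$. Run Algorithm 1 with decisions $(V,Y)\in\mathcal D(\omega)\times\mathcal Y$, cone $\Lambda$ equal to the whole space, update direction $V^k-Y^k$, and Lagrangian

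$$L((V,Y),\beta)=f(Y)+\beta\cdot(V-Y).$$

Assume (M) or (I) for the resulting dual problem. The derivation of (11) used only that the minima $q(\omega,\beta)$ are finite and attained, and that $L$ is affine in $\beta$ with bounded slope. So (11) still holds.

By Jensen's inequality and lower semicontinuity, every limit point $(v,y)\in\tilde{\mathcal D}\times\mathcal Y$ of the averaged decisions satisfies $f(y)+\lambda\cdot(v-y)\le q^*\le f^*$ for all $\lambda$. Hence $v=y$, $g(v)\le0$ and $f(v)=f^*$. Every limit point of $\bar V_t$ is again optimal.

## 5 Routing and Nonunique Multipliers

In the routing problem of [7], the constraints $Av=b$ express flow conservation and $\Lambda=\mathbb R^m$. Adding a constant to all the node prices of one flow does not change $L$, so the dual solution is never unique. Case (I) allows this. For dependent channels we add the following supplement.

**Proposition 1.** *The conclusions of Theorems 1 and 2 hold on every state sequence satisfying (1), provided that $\mathcal B$ is nonempty and bounded.*

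*Proof.* Let $P$ be the projection onto the compact convex set $\mathcal B$. In the definitions of $\rho(\beta)$ and $h(\omega,\beta)$, replace $\beta^*$ by $P\beta$. Then $\rho$ is still 1-Lipschitz, and $h$ is bounded and Lipschitz because $P$ is nonexpansive. Inequality (8) follows from (5) with $\lambda=P\beta^k$, since $|\beta^{k+1}-P\beta^{k+1}|\le|\beta^{k+1}-P\beta^k|$. The points of $\Lambda$ at distance $\delta$ from $\mathcal B$ form a compact set, and concavity along the segment from $P\beta$ to $\beta$ gives (10) as before.

Thus $\operatorname{dist}(\beta^k,\mathcal B)\to0$. In particular the iterates are bounded, $q(\beta^k)\to q^*$, and $\langle q(\omega(k),\beta^k)\rangle_t\to q^*$ by (7).

Fix $\theta\in(0,1)$ and let $\theta t\le n\le t$. Summing (5) with $\lambda=\beta^n$ gives

$$|\beta^{t+1}-\beta^n|^2\le2\sum_{k=n}^t\epsilon_k\big[q(\omega(k),\beta^k)-q(\omega(k),\beta^n)\big]+M^2\sum_{k\ge n}\epsilon_k^2. \tag{13}$$

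If a bounded sequence $x_k$ has averages $\bar x_k\to0$, then $\sum_{k=n}^t\epsilon_kx_k\to0$ as $t\to\infty$, uniformly in $n$. Indeed,

$$\epsilon_k=\frac ak+o\Big(\frac1k\Big),\qquad \frac{x_k}{k}=\bar x_k-\bar x_{k-1}+\frac{\bar x_{k-1}}{k},\qquad\sum_{k=n}^t\frac1k\le\frac1\theta.$$

Apply this to $q(\omega(k),\beta^k)-q^*$ and to each $\mathbf 1\{\omega(k)=\omega\}-s(\omega)$. The right side of (13) becomes $2(q^*-q(\beta^n))\sum_{k=n}^t\epsilon_k+o(1)$, which tends to zero uniformly in $n$.

The indices $n<\theta t$ have total weight at most $\theta$ in a time average, and $\theta$ is arbitrary. So $y_{t+1}-\langle y_k\rangle_t\to0$ for each bounded slow sequence $y_k=|\beta^k-\lambda|^2$. Inequality (11) and its consequences now follow as in Section 4.1. □

For $\Lambda=\mathbb R_+^m$, the proposition applies whenever some $v_0\in\tilde{\mathcal D}$ has $Av_0<b$ in every coordinate. In that case $q(\beta)\le L(v_0,\beta)\to-\infty$ as $|\beta|\to\infty$ in $\Lambda$.

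For routing, assume the regularity condition of [7]: $Av_0=b$ for some $v_0$ in the relative interior of $\tilde{\mathcal D}$. Discard the states with $s(\omega)=0$, which a stationary channel almost surely never visits. Let $W$ be the linear span of $A\tilde{\mathcal D}-b$.

If $V,V'\in\mathcal D(\omega)$, then $s(\omega)(V-V')$ is a difference of two points of $\tilde{\mathcal D}$, so $A(V-V')\in W$. Replacing $\beta^k$ by its orthogonal projection onto $W$ therefore leaves the minimizers in (4) unchanged. The same decisions thus form a run of Algorithm 1 with $\Lambda=W$, and for this cone the constraint in (2) is still $Av=b$.

The affine map $v\mapsto Av-b$ sends the affine hull of $\tilde{\mathcal D}$ onto $W$. Hence $A\tilde{\mathcal D}-b$ contains a ball of $W$ about $0$, of some radius $r_0>0$. By (3), $q(\beta)\le\max_{\tilde{\mathcal D}}\alpha\cdot v-r_0|\beta|$ on $W$, and Proposition 1 applies. Under the regularity condition, the routing algorithm of [7] is therefore asymptotically feasible and optimal, with probability one, for every stationary ergodic finite-state channel.

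## 6 The Mixing Condition and an Example

Let $\Lambda=\mathbb R^m_+$, and put $\mu(\beta,\omega)=AV^*(\omega,\beta)-b$, where $V^*(\omega,\beta)$ attains $q(\omega,\beta)$. This vector is a supergradient of $q(\omega,\cdot)$ at $\beta$. The abstract of [7] assumes a mixing state process. Its Remark 1, for a stationary channel and a unique dual solution, displays only the condition

$$E[\mu(\beta,\omega(i))\mid\mathcal F_k]\to\sum_\omega s(\omega)\mu(\beta,\omega)=:\mu(\beta)\qquad(i\to\infty), \tag{14}$$

where $\mathcal F_k$ is the history through slot $k$. Since our proof is pathwise, it also shows exactly what (14) alone implies.

Let $\hat s$ be the limiting state frequencies, which exist by stationarity but may be random. Averaging (14) over $i$ gives $E[\sum_\omega\hat s(\omega)\mu(\beta,\omega)\mid\mathcal F_k]=\mu(\beta)$ for every $k$. The vector $\hat s$ is determined by the whole history. Hence, with probability one, $\sum_\omega\hat s(\omega)\mu(\beta,\omega)=\mu(\beta)$ for all rational $\beta\ge0$.

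So $q$ and $\hat q=\sum_\omega\hat s(\omega)q(\omega,\cdot)$ share the supergradient $\mu(\beta)$ at each such point. For rational $\beta\ge0$, both $q(\beta)-q(0)$ and $\hat q(\beta)-\hat q(0)$ then lie between

$$\frac1N\sum_{j=1}^{N}\mu(j\beta/N)\cdot\beta\qquad\text{and}\qquad\frac1N\sum_{j=0}^{N-1}\mu(j\beta/N)\cdot\beta .$$

These sums differ by at most $2M|\beta|/N$. Letting $N\to\infty$ and using continuity, we get $\hat q=q+\kappa$ on $\Lambda$, where

$$\kappa=\sum_\omega(\hat s(\omega)-s(\omega))\,q(\omega,0).$$

Thus (M) holds with $\hat s$ in place of $s$, and with the same dual solution $\beta^*$. Also $q^*=f^*$, by Theorem 2 applied to any sequence with frequencies $s$. Section 4.1 now gives, with probability one,

$$\beta^k\to\beta^*,\qquad\limsup_t\,(A\bar V_t-b)\le0,\qquad\alpha\cdot\bar V_t\to f^*+\kappa .$$

Dual convergence and the service guarantees therefore follow from (14) alone, while optimality holds exactly when $\kappa=0$. This is the case for every ergodic channel. It is also the case for any stationary channel when the cost is total power, since then $q(\omega,0)=0$.

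The term $\kappa$ cannot be dropped in general. Draw $\omega$ uniformly from $\{1,2\}$ and keep it forever. Take $\mathcal D(\omega)=[0,\omega]$, $\alpha=-1$, $A=0$ and $b=1$. Then $\mu\equiv-1$, so (14) holds, and $\beta^*=0$ is the unique dual solution. The average cost is $-1$ or $-2$, whereas $f^*=-3/2$. For the optimality statement, mixing should therefore be read as a property of the state process, as in the abstract of [7].

## 7 Conclusions

We have derived the asymptotic feasibility and optimality of the Lin–Cruz scheduler from the one-step inequality (5) and one summation by parts, together with the classical supermartingale argument in the i.i.d. case. For dependent channels, the elementary inequality (10) replaces the stability and convergence theory of stochastic approximation. With finitely many states, steps $\epsilon_k\sim a/k$, and a nonempty bounded set of dual solutions, the scheduler is asymptotically optimal on every sample path with the correct state frequencies.
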